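# CORRELATIONS OF EVENTS ALONG MARKOV CHAINS: TWO EXACT INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along a Markov chain, the maximal correlation coefficient $\rho$ is submultiplicative. Its analog $\tau$, which uses only correlations of indicator functions, is not. Here the largest possible value of $\tau$ between the two ends of a Markov chain is found exactly, for any number of steps, in terms of the one-step values of $\tau$. An extremal chain also attains equality in a 2013 inequality of R. Peyre, which settles a point left open by R.C. Bradley. In the other direction, it is shown that every strictly stationary, reversible, continuous-time Markov process satisfies $\tau\ge \operatorname{erfc}\bigl(\sqrt{-\log\rho}\,\bigr)$ at every time lag, and that this inequality is best possible.

## 1. Introduction

Much of the usefulness of the maximal correlation coefficient in the theory of strong mixing conditions (see [1]) comes from two structural properties. One is the theorem of Csáki and Fischer [5] on independent pairs of $\sigma$-fields. The other is submultiplicativity along Markov chains. Bradley [2] examined what remains of the first property when only correlations of events are used. The same question for the second property does not seem to have been asked. It has an exact answer, which contains both of the sharp comparison inequalities reviewed in [2].

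Let $(\Omega,\mathcal F,P)$ be a probability space, and write $I_A$ for the indicator function of $A$. For $\sigma$-fields $\mathcal A,\mathcal B\subset\mathcal F$, put
$$
\tau(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\operatorname{Corr}(I_A,I_B)|,
\qquad
\rho(\mathcal A,\mathcal B):=\sup_{U\in L^2(\mathcal A),\,V\in L^2(\mathcal B)}|\operatorname{Corr}(U,V)|.
\tag{1.1}
$$
A correlation involving a constant is taken to be $0$. For random variables $X,Y$ with values in arbitrary measurable spaces, $\tau(X,Y)$ and $\rho(X,Y)$ refer to the $\sigma$-fields that they generate. Define
$$
\Lambda(t):=t(1-\log t)\quad (0<t\le 1),\qquad \Lambda(0):=0 .
$$
This is an increasing bijection of $[0,1]$.

Trivially $\tau\le\rho$. Bradley and Bryc [4] and Peyre [13] proved the following converses.

**Theorem 1** ([4, Theorem 4.3]; [13, Theorem 3.1]). *Suppose $t:=\tau(\mathcal A,\mathcal B)>0$.*

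*(I) If $\mathcal A$ is purely atomic with two atoms, then*
$$
\rho(\mathcal A,\mathcal B)\le t(1-\log t)^{1/2}.\tag{1.2}
$$
*(II) With no restriction on the $\sigma$-fields,*
$$
\rho(\mathcal A,\mathcal B)\le \Lambda(t).\tag{1.3}
$$

Equality can occur in (1.2); see [4, Example 4.4]. Peyre [13, Theorem 4.1] showed that one can come arbitrarily close to equality in (1.3). Bradley [2] pointed out that, for $0<t<1$, no way of attaining it was known.

Now suppose $X_0,\dots,X_n$ is a Markov chain, not necessarily homogeneous. It is well known that $\rho(X_0,X_n)\le\prod_j\rho(X_{j-1},X_j)$. If $\tau(X_{j-1},X_j)\le t_j$ for each $j$, then (1.3) gives
$$
\tau(X_0,X_n)\le\Lambda(t_1)\cdots\Lambda(t_n).\tag{1.4}
$$
By (1.2), the logarithmic terms in the first and last factors can be replaced by their square roots. Even then the bound is in general not sharp.

To state the sharp bound, let $C(d\xi):=d\xi/[\pi(1+\xi^2)]$ be the Cauchy distribution. For $t\in(0,1]$, with $\ell:=-\log t$, define
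$$
g_t(\xi):=t\Bigl[\cos(\ell\xi)+\frac{\sin(\ell\xi)}{\xi}\Bigr],\qquad g_t(0):=\Lambda(t),
\tag{1.5}
$$
and put
$$
M(t_1,\dots,t_n):=\int_{\mathbf R}g_{t_1}(\xi)\cdots g_{t_n}(\xi)\,C(d\xi).\tag{1.6}
$$

**Theorem 2.** *Suppose $n\ge1$ and $t_1,\dots,t_n\in(0,1]$.*

*(I) If $X_0,\dots,X_n$ is a Markov chain with $\tau(X_{j-1},X_j)\le t_j$ for each $j$, then*
$$
\tau(X_0,X_n)\le M(t_1,\dots,t_n).\tag{1.7}
$$
*(II) There exists a Markov chain with $\tau(X_{j-1},X_j)=t_j$ for each $j$ and with equality in (1.7).*

Theorem 2 will be proved in Section 2. Part (I) is obtained by following a concave curve of "largest possible intersections" from step to step. That device is due to Lovász and Simonovits [11]. Part (II) is built on Peyre's example [12][13]. A related result for conductance, sharp up to a constant factor, is that of Kwok and Lau [9] on the expansion of powers of lazy graphs.

In some cases the integral (1.6) reduces to a product.

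**Corollary 3.** *For $n\ge2$ and $t_1,\dots,t_n\in(0,1]$,*
$$
M(t_1,\dots,t_n)\le t_1\Lambda(t_2)\cdots\Lambda(t_n),
$$
*with equality if and only if $t_1\le t_2\cdots t_n$. In particular, the exact bound for two steps is*
$$
M(s,t)=st\,\bigl[1-\log\max\{s,t\}\bigr].\tag{1.8}
$$

For a strictly stationary Markov process in discrete or continuous time, write $\tau(s):=\tau(X_0,X_s)$ and $\rho(s):=\rho(X_0,X_s)$. The process is *reversible* if $(X_0,X_s)$ and $(X_s,X_0)$ have the same distribution for every $s$. Write $M_n(t):=M(t,\dots,t)$, with $n$ arguments.

**Corollary 4.** *Suppose $0<t<1$, and let $\ell:=-\log t$.*

*(I) Every strictly stationary Markov chain with $\tau(1)\le t$ satisfies $\tau(n)\le M_n(t)$ for all $n\ge1$. As $n\to\infty$,*
$$
M_n(t)\sim\frac1\ell\Bigl[\frac{6(1+\ell)}{\pi(3+\ell)}\Bigr]^{1/2}\cdot\frac{\Lambda(t)^n}{\sqrt n}.\tag{1.9}
$$
*(II) There exists a strictly stationary, reversible Markov chain such that $\tau(n)=M_n(t)$ and $\rho(n)=\Lambda(t)^n$ for all $n\ge1$. In particular $\tau(1)=t$ and $\rho(1)=\Lambda(t)$, so equality is attained in (1.3).*

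The corollaries will be proved in Section 3. It will also be shown there that (1.7) implies Theorem 1: the case $n=2$ gives (1.2), and the limit $n\to\infty$ gives (1.3).

For the chain in Corollary 4(II), $\tau(n)$ is smaller than $\rho(n)$ by a factor of order $\sqrt n$. One may ask whether a reversible chain can show a larger gap. For such chains $\rho(n)=r^n$, where $r:=\rho(1)$ (see e.g. [3]). Wübker [14, Corollary 4] showed, in other notation, that $\tau(2n)^{1/(2n)}\to r$. For $0<r<1$, inequality (1.3) gives a lower bound on $\tau(n)$ of order $r^n/n$. The correct order is $r^n/\sqrt n$.

**Theorem 5.** *Suppose $(X_k,\,k\in\mathbf Z)$ is a strictly stationary, reversible Markov chain, and $r:=\rho(1)>0$. Then for every $m\ge1$,*
$$
\tau(2m)\ge\int_{\mathbf R}\bigl[r^2-(1-r^2)\xi^2\bigr]_+^m\,C(d\xi),\tag{1.10}
$$
*where $[x]_+:=\max\{x,0\}$. Consequently, for every $n\ge1$,*
$$
\tau(n)\ge\frac{r^{n+2}}{2\pi\sqrt{n+1}}.\tag{1.11}
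$$

By Corollary 4, the order in $n$ in (1.11) cannot be improved for any $r\in(0,1)$. The constants in Theorem 5 are not claimed to be optimal. In continuous time, however, (1.10) leads to an exact inequality. Recall that $\operatorname{erfc}(x):=(2/\sqrt\pi)\int_x^\infty e^{-y^2}dy$.

**Theorem 6.** *(I) Suppose $(X_s,\,s\in\mathbf R)$ is a strictly stationary, reversible Markov process. Then for every $s>0$ with $\rho(s)>0$,*
$$
\tau(s)\ge\operatorname{erfc}\Bigl(\sqrt{-\log\rho(s)}\,\Bigr),\tag{1.12}
$$
*and hence*
$$
\rho(s)\le\sqrt\pi\cdot\tau(s)\,[1-\log\tau(s)]^{1/2}.\tag{1.13}
$$
*(II) For any $\lambda>0$ and $\varepsilon>0$, there exists such a process with*
$$
\rho(s)=e^{-\lambda s}\quad\text{and}\quad\tau(s)\le\operatorname{erfc}\bigl(\sqrt{\lambda s}\,\bigr)+\varepsilon\qquad\text{for all }s>0.
$$
*Also, the constant $\sqrt\pi$ in (1.13) cannot be reduced.*

No regularity of the paths or of the state space is assumed. Thus reversibility in continuous time restores the exponent $1/2$ of (1.2) without any restriction on the atoms.

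The proof of (1.12) uses the same set of states at both times. It therefore shows that if $\rho(s)=e^{-\lambda s}$, then
$$
\inf_A\frac{P(X_0\in A,\ X_s\notin A)}{P(X_0\in A)\,P(X_0\notin A)}\le1-\operatorname{erfc}\bigl(\sqrt{\lambda s}\,\bigr).
$$
This is an inequality of Cheeger type (compare Lawler and Sokal [10]) which is best possible at every time lag. Theorems 5 and 6 will be proved in Sections 4 and 5.

## 2. Proof of Theorem 2

Let $w(x):=e^{-|x|}$. For $t\in(0,1]$, with $\ell=-\log t$, define the symmetric measure
$$
\kappa_t:=\frac t2\Bigl[\delta_{-\ell}+\delta_\ell+\bigl(\text{Lebesgue measure on }[-\ell,\ell]\bigr)\Bigr].
$$
Its total mass is $\Lambda(t)$, and its Fourier transform is $g_t$. For $1\le j\le n$, put
$$
H_j:=\kappa_{t_1}*\cdots*\kappa_{t_j}*w .
$$
These are even functions. Since $w(x)=\int e^{i\xi x}C(d\xi)$, Fubini's theorem gives
$$
H_n(0)=M(t_1,\dots,t_n).\tag{2.1}
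$$
Two lemmas will be needed.

**Lemma 7.** *(a) For $t\in(0,1]$, $\kappa_t*w=\min\{t,w\}$. (b) For every $x\in\mathbf R$, $H_n(x)\le H_n(0)$.*

**Proof of Lemma 7.** (a) If $|x|\le\ell$, then $\int_{x-\ell}^{x+\ell}w=2-w(x-\ell)-w(x+\ell)$, and so $(\kappa_t*w)(x)=t$. If $|x|\ge\ell$, then
$$
(\kappa_t*w)(x)=\frac t2e^{-|x|}\bigl[e^\ell+e^{-\ell}+(e^\ell-e^{-\ell})\bigr]=e^{-|x|}.
$$

(b) Let $\Phi$ be the class of nondecreasing concave functions $\phi$ on $[0,1]$ with $0\le\phi(v)\le v$. It suffices to show that $H_n=\phi\circ w$ for some $\phi\in\Phi$.

Suppose first that $0<s\le t\le1$. Then $\kappa_s*\kappa_t*w=\kappa_t*\min\{s,w\}=\phi_{s,t}\circ w$, where
$$
\phi_{s,t}(v)=
\begin{cases}
v,&0\le v\le st,\\[2pt]
st\bigl[1+\tfrac12\log(v/(st))\bigr],&st\le v\le s/t,\\[2pt]
s\Lambda(t),&s/t\le v\le1.
\end{cases}
$$
To check this, let $a=-\log s$, $b=-\log t$ and $x\ge0$. The cases $x\ge a+b$ and $x\le a-b$ are immediate. For $a-b\le x\le a+b$, the convolution equals
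$$
\frac t2\bigl[s+e^{-x-b}+s(a-x+b)+(s-e^{-x-b})\bigr]=\frac{st}2\,(2+a+b-x).
$$
The function $\phi_{s,t}$ is continuous, and its slopes on the three intervals are $1$, $st/(2v)$ and $0$. Hence $\phi_{s,t}\in\Phi$. For $s>t$, commutativity of convolution allows us to take $\phi_{s,t}:=\phi_{t,s}$.

Every $\phi\in\Phi$ has the form $\phi(v)=\int\min\{s,v\}\,\nu(ds)$, where $\nu$ is a measure on $(0,1]$ of mass at most $1$. (Let $\nu((v,1])$ be the right derivative of $\phi$ at $v$.) Therefore
$$
\kappa_t*(\phi\circ w)=\Bigl(\int\phi_{s,t}\,\nu(ds)\Bigr)\circ w,
$$
and the function in parentheses belongs to $\Phi$. Induction, starting from $\phi(v)=v$, completes the proof. ∎

For $0<p<1$, define
$$
S(p):=[p(1-p)]^{1/2},\qquad L(p):=\tfrac12\log\bigl[p/(1-p)\bigr].
$$
The function $w$ enters the problem through the elementary identity
$$
\min\{p,q\}-pq=S(p)\,S(q)\,w\bigl(L(p)-L(q)\bigr).\tag{2.2}
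$$

**Lemma 8.** *Suppose $\mu$ and $\nu$ are finite, compactly supported positive measures on $\mathbf R$. Suppose $U$ and $V$ are bounded random variables with mean $0$, measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that for every $G\in\mathcal G$ with $p:=P(G)\in(0,1)$,*
$$
E(UI_G)\le S(p)\,(\mu*w)(L(p))\quad\text{and}\quad E(VI_G)\le S(p)\,(\nu*w)(L(p)).
$$
*Then $E(UV)\le\iint w(y-z)\,\mu(dy)\,\nu(dz)$.*

**Proof of Lemma 8.** For $y=L(q)$, define the function $\chi_y:=(I_{(0,q]}-q)/S(q)$ on $(0,1)$. By (2.2),
$$
\int_0^p\chi_y=S(p)\,w(L(p)-y),\qquad\int_0^1\chi_y\chi_z=w(y-z).\tag{2.3}
$$
The functions $F_\mu:=\int\chi_y\,\mu(dy)$ and $F_\nu:=\int\chi_z\,\nu(dz)$ are bounded and nonincreasing, with integral $0$. Let $U^*$ and $V^*$ be nonincreasing functions on $(0,1)$ with the same distributions as $U$ and $V$. We claim that
$$
\int_0^pU^*\le\int_0^pF_\mu\qquad(0\le p\le1).\tag{2.4}
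$$
Both sides vanish at $p=0$ and $p=1$. Given $p\in(0,1)$, let $c:=U^*(p)$, $p_1:=P(U>c)$ and $p_2:=P(U\ge c)$, so that $p_1\le p\le p_2$. By the hypothesis and (2.3), inequality (2.4) holds at $p_1$ and at $p_2$. On $[p_1,p_2]$ its left side is affine and its right side is concave. Hence it holds at $p$. The same argument applies to $V^*$ and $F_\nu$.

A bounded nonincreasing function on $(0,1)$ is, almost everywhere, a constant plus a positive mixture of indicators of intervals $(0,p]$. The Hardy–Littlewood rearrangement inequality, followed by (2.4) and its analog for $V^*$, therefore gives
$$
E(UV)\le\int_0^1U^*V^*\le\int_0^1F_\mu V^*\le\int_0^1F_\mu F_\nu .
$$
By (2.3), the last integral is the asserted bound. ∎

**Proof of Theorem 2.** Step 1 proves part (I), and Steps 2–4 prove part (II).

**Step 1.** We show by induction on $j$ that, for events $A\in\sigma(X_0)$ and $B\in\sigma(X_j)$ with probabilities in $(0,1)$,
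$$
\operatorname{Corr}(I_A,I_B)\le H_j(a-b),\qquad\text{where } a:=L(P(A)),\quad b:=L(P(B)).\tag{2.5}
$$
For $j=1$, the correlation is at most $t_1$ by hypothesis, and at most $w(a-b)$ by (2.2). Thus (2.5) follows from Lemma 7(a).

For $j\ge2$, let $\mathcal G:=\sigma(X_{j-1})$, and put
$$
U:=\frac{P(A\mid\mathcal G)-P(A)}{S(P(A))},\qquad V:=\frac{P(B\mid\mathcal G)-P(B)}{S(P(B))}.
$$
By the Markov property, $\operatorname{Corr}(I_A,I_B)=E(UV)$. For $G\in\mathcal G$ with $P(G)=p\in(0,1)$, one has $E(UI_G)=S(p)\operatorname{Corr}(I_A,I_G)$, and similarly for $V$.

By the induction hypothesis, and by the one-step case applied to $(X_{j-1},X_j)$, the assumptions of Lemma 8 hold with
$$
\mu:=\delta_a*\kappa_{t_1}*\cdots*\kappa_{t_{j-1}},\qquad\nu:=\delta_b*\kappa_{t_j}.
$$
Since the measures $\kappa_t$ are symmetric, the conclusion of that lemma is (2.5).

By (2.5), Lemma 7(b) and (2.1), $\operatorname{Corr}(I_A,I_B)\le M(t_1,\dots,t_n)$ for $A\in\sigma(X_0)$ and $B\in\sigma(X_n)$. Replacing $B$ by its complement reverses the sign of the correlation. This proves (1.7).

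**Step 2.** The measure $m_t$ of this step, inequality (2.8), and the idea of using only the part of $m_t$ near the origin come from Peyre's construction ([12, Section 2.2], [13]). Short proofs are included.

Fix $t\in(0,1]$ and let $\ell=-\log t$. The measure $e^z\kappa_t(dz)$ has mass $1$. If $Z$ has that distribution, then
$$
P(Z\le c)=\tfrac t2\,e^c\qquad(-\ell\le c<\ell).\tag{2.6}
$$
Define a measure on $(0,\infty)^2$ by
$$
m_t(A\times B):=\int_AP\bigl(pe^{2Z}\in B\bigr)\,dp .
$$
For $a,b>0$ and $c:=\frac12\log(b/a)$, Lemma 7(a) gives
$$
\begin{aligned}
m_t\bigl((0,a]\times(0,b]\bigr)&=\int\min\{a,be^{-2z}\}\,e^z\kappa_t(dz)\\
&=\sqrt{ab}\,(\kappa_t*w)(c)=\min\{a,\,b,\,t\sqrt{ab}\}.
\end{aligned}\tag{2.7}
$$
Hence $m_t$ is symmetric, and both of its marginals are Lebesgue measure.

For arbitrary Borel sets $A,B$ with Lebesgue measures $a,b\in(0,\infty)$, we claim that
$$
m_t(A\times B)\le\min\{a,\,b,\,t\sqrt{ab}\}.\tag{2.8}
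$$
If $|c|\ge\ell$, the right side is $\min\{a,b\}$, and the claim follows from the marginals. If $|c|<\ell$, split $A\times B$ along the line $q=e^{2c}p$. By (2.6), the part where $q\le e^{2c}p$ has measure at most $\frac t2e^ca$. By symmetry, the other part has measure at most $\frac t2e^{-c}b$. The sum of these bounds is $t\sqrt{ab}$.

**Step 3.** We now pass to a probability measure and check that this causes no increase in $\tau$ at all. Suppose $0<\delta\le t/2$. Let $K:=(0,\delta]\cup\{*\}$, where $*$ is one extra point. Let $\gamma$ be Lebesgue measure on $(0,\delta]$ together with mass $1-\delta$ at $*$.

Define a measure $\gamma_t$ on $K\times K$ as follows. It agrees with $m_t$ on $(0,\delta]^2$. For Borel sets $A\subset(0,\delta]$,
$$
\gamma_t(A\times\{*\})=\gamma_t(\{*\}\times A):=m_t\bigl(A\times(\delta,\infty)\bigr).
$$
The point $(*,*)$ receives mass $1-2\delta+t\delta$. Since $m_t((0,\delta]^2)=t\delta$, the measure $\gamma_t$ is a symmetric probability measure with both marginals equal to $\gamma$.

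We claim that a pair with distribution $\gamma_t$ has $\tau\le t$. After taking complements, it is enough to consider sets $A,B\subset(0,\delta]$. By symmetry, assume that their measures satisfy $a\ge b>0$. Put $D:=m_t(A\times B)-ab$. First,
$$
-D\le ab\le\frac{\delta}{1-\delta}\,S(a)S(b)\le t\,S(a)S(b).
$$
Next, if $b\le t^2a$, then (2.8) gives $D\le b(1-a)\le t\sqrt{ab}\,(1-a)$. If instead $b>t^2a$, then $\sqrt{ab}>ta$, and (2.8) gives
$$
D\le\sqrt{ab}\,\bigl(t-\sqrt{ab}\,\bigr)\le t\sqrt{ab}\,(1-a).
$$
Since $1-a\le[(1-a)(1-b)]^{1/2}$, in both cases $D\le t\,S(a)S(b)$. The claim follows.

**Step 4.** Take $\delta:=\frac12\min_jt_j$. Let $X_0,\dots,X_n$ be the Markov chain on $K$ in which $(X_{j-1},X_j)$ has distribution $\gamma_{t_j}$. At step $j$, a state $p\in(0,\delta]$ moves to $pe^{2Z_j}$ if that number is at most $\delta$, and to $*$ otherwise. Here $Z_j$ is independent of the past and has distribution $e^z\kappa_{t_j}(dz)$.

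Let $A:=(0,a]$, where $0<a\le\delta\,t_1^2\cdots t_n^2$. Since $e^{2Z_j}\le t_j^{-2}$, a path starting in $A$ does not reach $*$ by time $n$. The sum $Z_1+\dots+Z_n$ has distribution $e^z(\kappa_{t_1}*\cdots*\kappa_{t_n})(dz)$. The calculation in (2.7) therefore gives $P(X_0\in A,\,X_n\in A)=aH_n(0)$. By (2.1),
$$
\operatorname{Corr}\bigl(I_A(X_0),I_A(X_n)\bigr)=\frac{M(t_1,\dots,t_n)-a}{1-a}.\tag{2.9}
$$
Letting $a\to0$ shows that $\tau(X_0,X_n)\ge M(t_1,\dots,t_n)$.

The same argument for a single step gives $\tau(X_{j-1},X_j)\ge M(t_j)=t_j$. By Step 3, $\tau(X_{j-1},X_j)=t_j$. Part (I) now forces equality in (1.7), and Theorem 2 is proved. ∎

## 3. Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** Let $\nu:=\kappa_{t_2}*\cdots*\kappa_{t_n}$. By (2.1) and Lemma 7(a),
$$
M(t_1,\dots,t_n)=\int\min\{t_1,w\}\,d\nu .
$$
The measure $\nu$ has mass $\Lambda(t_2)\cdots\Lambda(t_n)$. It is carried by the set $\{w\ge t_2\cdots t_n\}$, and it has an atom at a point where $w=t_2\cdots t_n$. This gives both the inequality and the criterion for equality. Since $M$ is symmetric in its arguments, (1.8) follows. ∎

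The following standard notation will be used here and in Sections 4 and 5. For a strictly stationary Markov chain with marginal distribution $\gamma$, let $L^2_0$ be the space of complex functions in $L^2(\gamma)$ with mean $0$. Define the contraction $T$ on $L_0^2$ by
$$
(Tf)(X_0):=E(f(X_1)\mid X_0).
$$
Then $E[f(X_0)\overline{h(X_n)}]=\langle f,T^nh\rangle$ and $\rho(n)=\|T^n\|$. If the chain is reversible, $T$ is self-adjoint, and so $\rho(n)=\rho(1)^n$.

**Proof of Corollary 4.** (I) The bound is a special case of Theorem 2(I). The function $g_t/\Lambda(t)$ is the characteristic function of a symmetric distribution with variance
$$
v:=\frac{\ell^2+\ell^3/3}{1+\ell}.
$$
By (1.5), its absolute value is bounded away from $1$ outside every neighborhood of $0$. Laplace's method, applied to (1.6), gives
$$
\frac{M_n(t)}{\Lambda(t)^n}\sim\frac1\pi\int_{\mathbf R}e^{-nv\xi^2/2}\,d\xi=\Bigl[\frac2{\pi nv}\Bigr]^{1/2}.
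$$
This is (1.9).

(II) Take $\delta=t/2$, and consider the strictly stationary Markov chain whose consecutive pairs have distribution $\gamma_t$. It is reversible because $\gamma_t$ is symmetric. By Step 4 of Section 2, $\tau(n)=M_n(t)$ for every $n\ge1$.

Let $\theta$ be the largest point of the spectrum of $T$. For odd $n$, the left side of (2.9) is at most $\theta^n$, and hence $M_n(t)\le\theta^n$. By (1.9), $\theta\ge\Lambda(t)$. On the other hand, $\theta\le\rho(1)\le\Lambda(t)$ by (1.3). Thus
$$
\theta=\rho(1)=\Lambda(t),\tag{3.1}
$$
and $\rho(n)=\Lambda(t)^n$. ∎

**Remark.** The proof of Theorem 2 did not use Theorem 1, and in fact it yields that theorem. By approximation, it is enough to treat finite $\sigma$-fields $\mathcal A=\sigma(X)$ and $\mathcal B=\sigma(Y)$. Form a Markov chain whose consecutive pairs are distributed alternately as $(X,Y)$ and $(Y,X)$.

Let $R$ be the operator $f\mapsto E(f(X)\mid Y)$ on functions with mean $0$. Let $f$ be a real unit eigenvector of $R^*R$ for the eigenvalue $\rho(\mathcal A,\mathcal B)^2$. Since $f$ is a finite linear combination of indicators, (1.7) gives
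$$
\rho(\mathcal A,\mathcal B)^{2m}=E[f(X_0)f(X_{2m})]\le c\,M_{2m}(t)\le c\,\Lambda(t)^{2m},
$$
where $t=\tau(\mathcal A,\mathcal B)$ and $c$ does not depend on $m$. Letting $m\to\infty$ yields (1.3). If $\mathcal A$ has two atoms, one can take $c=1$. Then $m=1$ and (1.8) yield (1.2).

## 4. Proof of Theorem 5

The idea is to embed a function $f$ in a family of functions $f_\xi$ whose autocorrelations, averaged over $\xi$, become an average of autocorrelations of events.

Two classical devices are combined. The orthogonal system below is a discrete form of the hazard-rate isometry (see Efron and Johnstone [7]). The curves $c\mapsto c^{1+i\xi}$ are the spirals used to represent homogeneous kernels (see Fuglede [8]).

**Lemma 9.** *Suppose $\gamma$ is a probability measure on a measurable space $K$. Suppose $f:K\to\mathbf R$ has mean $0$ and variance $1$, and takes finitely many values, each with positive probability. Then there exist functions $f_\xi:K\to\mathbf C$ ($\xi\in\mathbf R$), sets $A_1,\dots,A_N$ with $p_k:=\gamma(A_k)\in(0,1)$, and positive numbers $\alpha_1,\dots,\alpha_N$ with sum $1$, such that the following hold.*

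*(i) For every $\xi$, $\int f_\xi\,d\gamma=0$ and $\int|f_\xi|^2\,d\gamma=1$.*

*(ii) For every $\xi$ and all $x,y\in K$,*
$$
|f_\xi(x)-f_\xi(y)|^2\le(1+\xi^2)\,|f(x)-f(y)|^2 .
$$
*(iii) For all $x,y\in K$,*
$$
\int f_\xi(x)\overline{f_\xi(y)}\,C(d\xi)=\sum_{k=1}^N\alpha_k\,\frac{(I_{A_k}(x)-p_k)(I_{A_k}(y)-p_k)}{p_k(1-p_k)}.
$$

**Proof of Lemma 9.** Let $v_1>\dots>v_{N+1}$ be the values of $f$. For $1\le k\le N$, put
$$
A_k:=\{f\ge v_k\},\qquad e_k:=\frac{I_{A_k}-p_k}{1-p_k},
$$
and let $e_0:=0$. For $1\le j\le k$, one has $\langle e_j,e_k\rangle=p_j/(1-p_j)$, which does not depend on $k$. Hence the differences $\Delta_k:=e_k-e_{k-1}$ are orthogonal.

Define
$$
c_k:=\sum_{j=k}^N(1-p_j)(v_j-v_{j+1}),\qquad c_{N+1}:=0 .
$$
Then $c_1>\dots>c_N>0$. Since $f$ has mean $0$,
$$
f=\sum_{k=1}^N(c_k-c_{k+1})\,e_k=\sum_{k=1}^Nc_k\Delta_k .
$$
With the convention $0^{1+i\xi}:=0$, set
$$
f_\xi:=\sum_{k=1}^Nc_k^{1+i\xi}\Delta_k=\sum_{k=1}^N\bigl(c_k^{1+i\xi}-c_{k+1}^{1+i\xi}\bigr)e_k .\tag{4.1}
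$$
These functions are uniformly bounded and continuous in $\xi$. Property (i) follows from orthogonality, since $|c_k^{1+i\xi}|=c_k$.

The derivative of $c\mapsto c^{1+i\xi}$ has modulus $(1+\xi^2)^{1/2}$. By the second sum in (4.1), the values of $f_\xi$ on $\{f=v_k\}$ and on $\{f=v_{k+1}\}$ therefore differ in modulus by at most
$$
(1+\xi^2)^{1/2}\,\frac{c_k-c_{k+1}}{1-p_k}=(1+\xi^2)^{1/2}\,(v_k-v_{k+1}).
$$
Summing over consecutive values gives (ii).

Finally, for $1\le j,m\le N$,
$$
\int c_j^{1+i\xi}c_m^{1-i\xi}\,C(d\xi)=c_jc_m\,w\bigl(\log(c_j/c_m)\bigr)=\min\{c_j,c_m\}^2=\sum_{k=\max\{j,m\}}^N(c_k^2-c_{k+1}^2).
$$
Multiplying by $\Delta_j(x)\Delta_m(y)$ and summing over $j$ and $m$, one obtains
$$
\int f_\xi(x)\overline{f_\xi(y)}\,C(d\xi)=\sum_{k=1}^N(c_k^2-c_{k+1}^2)\,e_k(x)e_k(y).
$$
This is (iii), with $\alpha_k:=(c_k^2-c_{k+1}^2)\,p_k/(1-p_k)$. Setting $y=x$ in (iii), integrating with respect to $\gamma$, and using (i) shows that $\sum_k\alpha_k=1$. ∎

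**Proof of Theorem 5.**

**Step 1.** Let $\gamma$ and $T$ be as in Section 3. Let $f$ be as in Lemma 9, and put $q:=\|Tf\|^2=\langle f,T^2f\rangle$. By properties (i) and (ii),
$$
\begin{aligned}
1-\langle f_\xi,T^2f_\xi\rangle&=\tfrac12E|f_\xi(X_0)-f_\xi(X_2)|^2\\
&\le\tfrac12(1+\xi^2)\,E|f(X_0)-f(X_2)|^2=(1+\xi^2)(1-q).
\end{aligned}
$$
The operator $T^2$ is positive semidefinite, and $f_\xi$ is a unit vector. Jensen's inequality for its spectral measure gives
$$
\langle f_\xi,T^{2m}f_\xi\rangle\ge\langle f_\xi,T^2f_\xi\rangle^m\ge\bigl[q-(1-q)\xi^2\bigr]_+^m.\tag{4.2}
$$

**Step 2.** In property (iii), put $x=X_0$ and $y=X_{2m}$, and take expectations. By (4.2),
$$
\begin{aligned}
\tau(2m)&\ge\sum_{k=1}^N\alpha_k\operatorname{Corr}\bigl(I_{A_k}(X_0),I_{A_k}(X_{2m})\bigr)\\
&=\int\langle f_\xi,T^{2m}f_\xi\rangle\,C(d\xi)\ \ge\ \int\bigl[q-(1-q)\xi^2\bigr]_+^m\,C(d\xi).
\end{aligned}
$$
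Since simple functions are dense, $f$ can be chosen so that $q$ is arbitrarily close to $\|T\|^2=r^2$. Bounded convergence now gives (1.10).

**Step 3.** For $|\xi|\le r/\sqrt{2m}$, the integrand in (1.10) is at least
$$
r^{2m}\bigl(1-\tfrac1{2m}\bigr)^m\ge\tfrac12r^{2m},
$$
and the density of $C$ is at least $1/(2\pi)$. Hence
$$
\tau(2m)\ge\frac{r^{2m+1}}{2\pi\sqrt{2m}} .
$$
This implies (1.11) for even $n$.

By (1.8), $M(s,1)=s$. Theorem 2(I), applied to the chain $X_0,X_n,X_{n+1}$, thus shows that $\tau(n)\ge\tau(n+1)$. Hence (1.11) holds for odd $n$ as well. ∎

## 5. Proof of Theorem 6

**Step 1.** For $u\ge0$,
$$
\int e^{-u(1+\xi^2)}\,C(d\xi)=\int_u^\infty\frac{e^{-v}}{\sqrt{\pi v}}\,dv=\operatorname{erfc}\bigl(\sqrt u\,\bigr).\tag{5.1}
$$
Indeed, all three expressions are continuous in $u$, tend to $0$ as $u\to\infty$, and have derivative $-e^{-u}/\sqrt{\pi u}$ for $u>0$.

By the middle expression and Jensen's inequality,
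$$
\operatorname{erfc}\bigl(\sqrt u\,\bigr)=e^{-u}\int_0^\infty\frac{e^{-v}\,dv}{\sqrt{\pi(u+v)}}\ge\frac{e^{-u}}{\sqrt{\pi(1+u)}}.\tag{5.2}
$$
The same formula shows that $\operatorname{erfc}(\sqrt u)\sim e^{-u}/\sqrt{\pi u}$ as $u\to\infty$.

**Step 2.** We prove part (I). Fix $s>0$, and write $\rho(s)=e^{-u}$. For each $m\ge1$, the sequence $(X_{ks/(2m)},\,k\in\mathbf Z)$ is a strictly stationary, reversible Markov chain. Its one-step maximal correlation $r$ satisfies $r^{2m}=e^{-u}$. By (1.10),
$$
\tau(s)\ge\int\bigl[1-(1-e^{-u/m})(1+\xi^2)\bigr]_+^m\,C(d\xi).
$$
The integrand lies in $[0,1]$ and converges to $e^{-u(1+\xi^2)}$ as $m\to\infty$. By (5.1), this proves (1.12).

By (1.12) and (5.2),
$$
\rho(s)\le\sqrt\pi\cdot\tau(s)\,[1-\log\rho(s)]^{1/2}.
$$
Since $\rho(s)\ge\tau(s)$, inequality (1.13) follows.

**Step 3.** We turn to part (II). For $t\in(0,1)$, let $(Y_k,\,k\in\mathbf Z)$ be the chain constructed for Corollary 4(II), with operator $T$. Let $(N_s,\,s\in\mathbf R)$ be an independent two-sided Poisson process with $N_0=0$ and rate
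$$
\beta:=\frac{\lambda}{1-\Lambda(t)}.
$$
Then $X_s:=Y_{N_s}$ is a strictly stationary, reversible Markov process. Its operator at lag $s>0$ is $\exp[-\beta s(I-T)]$. By (3.1),
$$
\rho(s)=e^{-\beta s(1-\Lambda(t))}=e^{-\lambda s}.
$$

The distribution of $(X_0,X_s)$ is a Poisson mixture of the distributions of the pairs $(Y_0,Y_n)$, all of which have the same marginals. Hence, with $M_0(t):=1$,
$$
\tau(s)\le\sum_{n=0}^\infty e^{-\beta s}\frac{(\beta s)^n}{n!}\,M_n(t)=\int e^{-\lambda s\,h_t(\xi)}\,C(d\xi),\tag{5.3}
$$
where
$$
h_t(\xi):=\frac{1-g_t(\xi)}{1-g_t(0)}\ge1 .
$$

**Step 4.** Let $t\to1$, so that $\ell=-\log t\to0$. For each fixed $\xi$, a Taylor expansion of (1.5) gives
$$
1-g_t(\xi)=\tfrac12\ell^2(1+\xi^2)+O(\ell^3).
$$
Hence $h_t(\xi)\to1+\xi^2$.

For $a,b\ge1$ and $u\ge0$, the mean value theorem gives $|e^{-ua}-e^{-ub}|\le\min\{1,|a-b|\}$. By (5.1) and (5.3), for every $s>0$,
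$$
\tau(s)\le\operatorname{erfc}\bigl(\sqrt{\lambda s}\,\bigr)+\int\min\bigl\{1,\ |h_t(\xi)-1-\xi^2|\bigr\}\,C(d\xi).
$$
The last integral does not depend on $s$. By bounded convergence, it is less than $\varepsilon$ when $t$ is close enough to $1$. This proves the first assertion of (II).

In particular, for each $u>0$ there are processes with $\rho(1)=e^{-u}$ and with $\tau(1)$ arbitrarily close to $\operatorname{erfc}(\sqrt u)$. By the last sentence of Step 1,
$$
\frac{e^{-u}}{\operatorname{erfc}(\sqrt u)\,\bigl[1-\log\operatorname{erfc}(\sqrt u)\bigr]^{1/2}}\longrightarrow\sqrt\pi\qquad\text{as }u\to\infty .
$$
Thus the constant in (1.13) cannot be reduced, and Theorem 6 is proved. ∎
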